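# Fairness Limits of Consistent Broadcast in Distributed EV Charging and Vehicle-to-Grid Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-signed broadcast forces a charging operator to send the same signal to every electric vehicle (EV), but it does not force that signal to be correct. We ask how differently such an operator can treat two nearly identical EVs. For unidirectional charging over $T$ slots, we answer exactly. After any number of iterations, the energy that two EVs with equal demand place in different slots is at most $\kappa_T$ times the total mismatch of their charging limits, where $\kappa_T=1+\sum_{j\ge1}\big(\frac1{4j-2}-\frac1{T-1}\big)_+=\frac14\ln T+O(1)$. This constant is attained for every $T$, and $\kappa_{24}\approx1.68$. With vehicle-to-grid (V2G) storage constraints, the worst-case amplification is instead $T^{(1/2+o(1))T}$. With $K$ iterations it is $\min\{K,T^T\}^{1/2-o(1)}$, up to polynomial factors in $T$. Common signals can then imitate equivocation, giving every EV in a fleet of nearly identical batteries its own prescribed deviation on a quarter of the horizon. As a consequence, we determine the growth exponent of the largest Lipschitz constant of the Skorokhod map on polyhedra with $\{0,\pm1\}$ normals.

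## I. Introduction

In charging coordination by the alternating direction method of multipliers (ADMM), an operator repeatedly broadcasts a vector, and each EV adds it to its schedule and projects onto its own constraints. Islam *et al.* [1] showed that a biased operator can move large costs between EVs by sending them different vectors, an attack called *equivocation*. Their defense requires a threshold signature on each broadcast, so that all EVs accept the same vector.

The signers in [1] do not check how this vector was computed. That paper sets aside a falsification shared by all EVs, on the ground that it cannot favor some EVs over others. This is true for EVs with identical data. For other EVs, each projection can introduce a small difference, which is carried into the next iteration. An operator that chooses the whole signal sequence can try to accumulate these differences.

We therefore ask whether consistent broadcast implies that *similar EVs receive similar schedules*, which is individual fairness in the sense of Dwork *et al.* [2]. The answer is yes for the model of [1], with a small and exactly computable constant. For V2G, which [1] proposes as an extension, the constant is superexponential in the horizon.

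### A. Related Work and Research Gaps

Fair charging policies, such as those of [3], assume that the operator runs the policy. Ensemble control steers many systems with one input by exploiting differences in their dynamics [4] or collisions with obstacles [5]. Here the dynamics are identical, the feasible sets are convex, and only their bounds differ.

For price-taking EVs, the update is the discrete Skorokhod map with normal reflection, also called the stop operator. On a polyhedron, this map is Lipschitz in the supremum norm [6], [7]. Krejčí [7] obtains an explicit constant that is exponential in the dimension, with a base depending on the angles between the normals. Better constants are known for special domains, including an interval [8] and an orthant arising in rank-based particle systems [9]. Closely related is the boundedness of arbitrary products of projections onto finitely many affine spaces [10], [11], recently extended in [12], [13], with constants defined by induction. Total movement in averaging dynamics, which appears in one of our proofs, has been studied for general networks in [14].

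These results show that the amplification is finite, but they leave three gaps. First, they do not give its value for charging constraints. Second, to our knowledge, they give no superpolynomial lower bound for a set as simple as that of a battery. Third, they do not determine how many iterations a given amplification requires. Table I summarizes the comparison.

**Table I. Comparison with prior work**

| Work | Setting | Conclusion |
|---|---|---|
| [1] | Certified ADMM | Equal signals; common falsification not analyzed |
| [6], [7], [10]–[13] | General polyhedra or affine spaces | Finite, geometry-dependent upper bounds |
| This paper | Unidirectional charging | Exact constant $\kappa_T$ |
| This paper | V2G, and all $\{0,\pm1\}$ normals | Worst case $T^{(1/2+o(1))T}$ |

### B. Contributions

- *Exact fairness for charging:* We bound the schedule and payment gaps under every sequence of common signals, and attain the bound with about $T/2$ broadcasts (Theorem 1).
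- *Amplification under V2G:* We prove upper and lower bounds with matching exponents in the horizon and in the number of iterations (Theorem 2).
- *Equivocation through common signals:* We show that the operator can address each of many nearly identical EVs separately (Theorem 3).
- *A sharp exponent for the Skorokhod map:* One battery attains the largest exponent possible for $\{0,\pm1\}$ normals (Corollary 1).

Sections II and III give the system and threat models, and Section IV states the results. Section V evaluates the bounds, Section VI discusses limitations, and Section VII concludes. The proofs are in the Appendix.

## II. System Model and Distributed Coordination

### A. System Model

There are $T\ge2$ slots of unit length. A *unidirectional* EV has the feasible set

$$\mathcal X_i=\{\mathbf x\in\mathbb R^T:\ \mathbf 0\le\mathbf x\le\mathbf p_i,\ \mathbf 1^\top\mathbf x=E_i\}.\tag{1}$$

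In [1], $p_i(t)$ is the rated power inside the availability window and zero outside it. A *V2G* EV may also discharge, subject to limits on its stored energy:

$$\mathcal X_i=\Big\{\mathbf x:\ \mathbf p_i^-\le\mathbf x\le\mathbf p_i^+,\quad b_i^-(t)\le\sum_{\tau\le t}x(\tau)\le b_i^+(t)\ \ \forall t,\quad \mathbf 1^\top\mathbf x=E_i\Big\}.\tag{2}$$

All feasible sets are assumed nonempty.

### B. Coordination via Sharing-Form ADMM

Let $\rho>0$ be the ADMM penalty, let $\beta\ge0$ be the weight on the preferred schedule $\mathbf x_i^{\rm p}$, and put $\theta=\rho/(\rho+\beta)$. The EV update of [1] is

$$\mathbf x_i^{k+1}=\Pi_{\mathcal X_i}\big(\theta\mathbf x_i^k+(1-\theta)\mathbf x_i^{\rm p}+\mathbf g^k\big),\tag{3}$$

where $\Pi$ is the Euclidean projection. Here $g^k(t)=\theta v^k(t)-\omega t/(\rho+\beta)$, where $\mathbf v^k$ is the broadcast and $\omega$ is the common delay cost. Arrival times drop out of the delay term, because adding a multiple of $\mathbf 1$ does not change the projection.

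**Assumption 1 (Common initialization).** There are vectors $\mathbf g^{\rm ini}$ and $\mathbf g^{\rm p}$ such that $\mathbf x_i^0=\Pi_{\mathcal X_i}(\mathbf g^{\rm ini})$ and $\mathbf x_i^{\rm p}=\Pi_{\mathcal X_i}(\mathbf g^{\rm p})$ for all $i$.

We use this assumption throughout. It holds in [1], where the initial schedule is the projection of a common scaled forecast plus a constant on the window. The preferred schedule there is charging on arrival, which is the projection of $g^{\rm p}(t)=-Mt$ for large $M$.

## III. Threat Model

A *consistent operator* knows the declared constraints and chooses $\mathbf g^0,\mathbf g^1,\ldots$ arbitrarily. It submits one candidate per iteration to the signers and delivers the certified vector to all EVs on time. Every EV follows (3), so the protocol of [1] raises no detection event. When $\beta=0$, the operator can also keep any reached schedules stationary by choosing $\mathbf g^k=\mathbf 0$.

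For two V2G EVs, let $\delta_{ij}$ be the largest absolute difference between corresponding right-hand sides in (2). The *amplification* is

$$\Lambda(T,K)=\sup\frac{\|\mathbf x_i^K-\mathbf x_j^K\|_1}{\delta_{ij}},\qquad \Lambda(T)=\sup_K\Lambda(T,K).$$

The first supremum runs over all pairs with $\delta_{ij}>0$, all $\beta\ge0$, and all common signals.

Our upper bounds start from a standard linearization, which removes the signals from the problem.

**Lemma 1 (Linearization).** Consider two runs of (3) with common signals on nonempty polyhedra $\{C\mathbf x\le\mathbf b\}$ and $\{C\mathbf x\le\mathbf b'\}$, where $\mathbf b,\mathbf b'$ may change between steps. Their difference at step $K$ is a convex combination of vectors $\mathbf d^K$ generated by

$$\mathbf d^0=Q^{\rm ini}(\mathbf 0),\quad \mathbf d^{\rm p}=Q^{\rm p}(\mathbf 0),\quad \mathbf d^{k+1}=Q^k\big(\theta\mathbf d^k+(1-\theta)\mathbf d^{\rm p}\big).\tag{4}$$

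Each $Q$ is the projection onto a nonempty affine space $\{C_I\mathbf d=(\mathbf b-\mathbf b')_I\}$, for some row set $I$ containing the equality constraints.

## IV. Fairness Guarantees and Their Limits

### A. Unidirectional Charging

Write $y_+=\max\{y,0\}$ and define

$$\kappa_T=1+\sum_{j\ge1}\Big(\frac1{4j-2}-\frac1{T-1}\Big)_+=\frac14\ln T+O(1).$$

**Theorem 1 (Exact fairness constant).** For two EVs of type (1), any $\beta\ge0$, any common signals, any $k$, and any $\mathbf w\in[0,1]^T$,

$$\mathbf w^\top(\mathbf x_i^k-\mathbf x_j^k)\le(E_i-E_j)_++\kappa_T\|\mathbf p_i-\mathbf p_j\|_1.\tag{5}$$

Consequently,

$$\|\mathbf x_i^k-\mathbf x_j^k\|_1\le|E_i-E_j|+2\kappa_T\|\mathbf p_i-\mathbf p_j\|_1.\tag{6}$$

If $E_i=E_j$, the payments at any price vector $\boldsymbol\lambda$ differ by at most $\kappa_T\|\mathbf p_i-\mathbf p_j\|_1(\max_t\lambda(t)-\min_t\lambda(t))$.

For every $T\ge2$, all three bounds are attained with $\beta=0$ after $2\lfloor(T+1)/4\rfloor+2$ broadcasts, by two EVs that differ only in that one departs one slot later.

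Thus, in the model of [1], certification protects similar EVs even when every signal is false and the iteration never converges.

### B. Vehicle-to-Grid Charging

The lower bounds use EVs that differ in a single parameter.

**Assumption 2 (Similar batteries).** We have $\beta=0$. All $N$ EVs have the rate limit $|x(t)|\le p$, initial charge $e_0$, and demand $E$. The stored energy $\sigma_i(t)=e_0+\sum_{\tau\le t}x_i(\tau)$ must lie in $[0,B_i]$, where $B_{i+1}-B_i\ge\delta>0$. A margin $A\in(0,p/6]$ satisfies $e_0,\,e_0+E\in[A,B_1-A]$, and $L=\lceil2B_1/p\rceil\le T/2$.

Call the times $0,\ldots,T$ *nodes*, and let $s_i=\sigma_i-\sigma_1$ be the deviation of EV $i$. It vanishes at $0$ and $T$. For a set $H$ of nodes, let $I_Hs$ be the piecewise-linear interpolant of $s$ with knots $H\cup\{0,T\}$. Define the tent

$$\Psi_u(t)=\min\Big\{\frac tu,\ \frac{T-t}{T-u}\Big\}.$$

Fix a node $u$ and put $\xi=\Psi_u-\Psi_u(u-1)\Psi_{u-1}$. This function vanishes on $[0,u-1]$, and $\xi(u)=T/(u(T-u+1))\ge1/T$.

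**Lemma 2 (Two operations).** Under Assumption 2, one broadcast makes all $s_i$ zero. Common signals can then carry out any finite sequence of the following operations at nodes in $[L,T-L]$, provided that $\|s_i\|_\infty+2(B_N-B_1)\le A$ before and after each operation.

- $\mathrm{Pin}(H)$ replaces every $s_i$ by $s_i-I_Hs_i$. It takes one broadcast.
- $\mathrm{Source}(\mathbf h)$ replaces $s_i$ by $s_i+h_i\xi$, for any $\mathbf h$ with $h_1=0$ and $|h_i|\le\delta/4$. It must directly follow a pin containing $u-1$ and $u$, and it takes $4N-2$ broadcasts.

Let $S$ be an interval of at least two nodes that ends at $u$. An *amplifier on $S$* is a sequence of pins inside $S$ and operations $\mathrm{Source}(\pm\mathbf h)$ that begins with $\mathrm{Pin}(S)$. Pins inside $S$ fix every function that vanishes on $S$. By linearity, an amplifier therefore acts as

$$s_i\mapsto s_i-I_Ss_i+h_ir,\tag{7}$$

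where the *response* $r$ is a fixed piecewise-linear function with knots in $S\cup\{0,T\}$. The *basic* amplifier $\mathrm{Pin}(S),\mathrm{Source}(\mathbf h)$ has response $\xi$.

The key step is that one additional node can multiply the response by almost $\sqrt T$.

**Lemma 3 (Gain per node).** Suppose an amplifier on $\{t+1,\ldots,u\}$ has response $r$ and uses $K$ broadcasts, where $t\ge1$ and $R=u-t\ge3$. Then some amplifier on $\{t,\ldots,u\}$ uses at most $TK+O(T\ln^2T)$ broadcasts and has a response $r'$ with

$$\|r'\|_\infty\ge\frac tu\cdot\frac{\sqrt R}{144\ln R}\,\|r\|_\infty.$$

The new amplifier first repeats the old one to concentrate a difference in a single slot. It then spreads that difference over many slots, which increases its cumulative sum.

**Theorem 2 (Amplification under V2G).**

(a) For any two EVs of type (2) and any common signals, with $\rho/0=\infty$,

$$\frac{\|\mathbf x_i^K-\mathbf x_j^K\|_1}{\delta_{ij}}\le\min\Big\{2T^{3/2}\sqrt{1+\min\{K,1+\rho/\beta\}},\ \ \sqrt T\,(4T)^{T/2}\Big\}.$$

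(b) There is $\varepsilon_T=O(\ln\ln T/\ln T)$ such that, for all large $T$ and all $K\ge T^2$,

$$\Lambda(T,K)\ge\frac1{4T}\min\{K,T^T\}^{1/2-\varepsilon_T}.$$

In particular, $\Lambda(T)=T^{(1/2+o(1))T}$.

(c) For every $T\ge3$, $\Lambda(T)\ge2^{T-5}/T$.

The lower bounds hold with $\beta=0$ for two EVs that differ only in battery capacity.

The operator can also choose the form of the difference, separately for each EV.

**Theorem 3 (Equivocation through common signals).** Suppose Assumption 2 holds, $T$ exceeds an absolute constant, $L\le T/4$, and

$$B_N-B_1\le A/20,\qquad\delta\ge A\,T^{-T/9}.$$

Choose any numbers $s_i^*(t)\in[-A/60,A/60]$ for $2\le i\le N$ and nodes $T/4\le t\le T/2$. Then a finite sequence of common signals yields

$$\sigma_i(t)-\sigma_1(t)=s_i^*(t)$$

for all these $i$ and $t$ simultaneously.

The range $A/60$ does not depend on $N$ or $\delta$. The condition on $\delta$ is optimal up to the constant in the exponent: if $B_N-B_1\le AT^{-T}$, then Theorem 2(a) makes all deviations $o(A)$.

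### C. Consequence for the Skorokhod Map

For a polyhedron $\mathcal X\subset\mathbb R^T$, the discrete Skorokhod map sends an input sequence with $\boldsymbol\psi^0=\mathbf 0$ to the output

$$\mathbf x^{k+1}=\Pi_{\mathcal X}(\mathbf x^k+\boldsymbol\psi^{k+1}-\boldsymbol\psi^k).$$

Let $\mathrm{Lip}(\mathcal X)$ be its Lipschitz constant in the norm $\sup_k\|\cdot\|_2$, maximized over the starting point $\mathbf x^0\in\mathcal X$.

**Corollary 1 (Sharp exponent).** Among polyhedra with normals in $\{0,\pm1\}^T$, the supremum of $\mathrm{Lip}(\mathcal X)$ is $T^{(1/2+o(1))T}$. The feasible set of one battery attains this exponent.

## V. Numerical Illustration

Table II evaluates the proved formulas; it involves no simulation. For comparison on the same scale, (6) bounds the amplification of unidirectional EVs by $1+2T\kappa_T$.

**Table II. Fairness constants with unlimited iterations**

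| $T$ | $\kappa_T$ | Broadcasts used to attain $\kappa_T$ | Unidirectional amplification | V2G amplification |
|---|---|---|---|---|
| 24 | 1.678 | 14 | $\le82$ | $\ge2.1\times10^4$ |
| 48 | 1.857 | 26 | $\le180$ | $\ge1.8\times10^{11}$ |
| 96 | 2.033 | 50 | $\le392$ | $\ge2.5\times10^{25}$ |

For example, take two unidirectional 7 kW EVs with equal demand, one of which stays an hour longer. With 24 hourly slots and a price spread of 0.20 USD/kWh, no consistent operator can separate their payments by more than 2.35 USD.

## VI. Discussion and Limitations

Theorem 2(a) identifies two safeguards for V2G. Signers can cap the iteration counter that they already check, or EVs can keep $\rho/\beta$ bounded. When $\beta>0$, a third option is a final step in which each EV discards its history and best responds to one certified price. This is (3) with $\theta=0$, so the same proof bounds its amplification by $2\sqrt2\,T^{3/2}$.

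The results have four limitations.

1. The lower bounds use $\beta=0$, and we do not claim that the dependence on positive $\beta$ is sharp.
2. Large V2G amplification necessarily takes many iterations. Theorems 2(b) and 3 are asymptotic and do not describe an attack within a session of ordinary length.
3. The batteries are lossless, and the attacks are not required to respect a station rating or to pass checks beyond certification.
4. Individual fairness does not imply efficiency. A consistent operator can still give all EVs equally poor schedules.

## VII. Conclusion

How much fairness consistent broadcast provides depends on the EV constraints. For unidirectional charging, it gives individual fairness with the exact constant $\kappa_T$, whatever the operator sends. With storage constraints, the constant grows to $T^{(1/2+o(1))T}$, and common signals can steer nearly identical EVs separately. A V2G extension of certified ADMM should therefore also limit the length or the memory of the iteration.

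## Appendix: Proofs

### Proof of Lemma 1

Fix a row set $I$ containing the equalities. Consider the pairs $(\mathbf y,\mathbf b)$ for which the projection of $\mathbf y$ onto $\{C\mathbf x\le\mathbf b\}$ makes the rows in $I$ tight and has Karush–Kuhn–Tucker (KKT) multipliers supported on $I$. These pairs form a closed polyhedron. On it, the projection equals the projection onto $\{C_I\mathbf x=\mathbf b_I\}$, which is linear in $(\mathbf y,\mathbf b)$. Finitely many such polyhedra cover the domain, so the projection is continuous and piecewise linear.

Now run the iteration with right-hand sides $\mathbf b'+\zeta(\mathbf b-\mathbf b')$ for $0\le\zeta\le1$. The interval splits into finitely many subintervals on which all projections use fixed row sets. Differentiating in $\zeta$ on a subinterval gives (4). Integrating over $[0,1]$ gives the convex combination. ∎

### An averaging bound

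For a nonempty set $F$ of slots, let $\mathsf M_F\mathbf w$ keep the entries in $F$ and replace all others by the mean of $\mathbf w$ on $F$. The *descent* of a real sequence is the sum of its decreases.

**Lemma 4.** Starting from $\mathbf w\in[0,1]^T$, the descent of any fixed entry under any finite sequence of maps $\mathsf M_F$ is at most $\kappa_T$.

*Proof.* A *move* replaces one entry by the mean of the other $T-1$ entries. That entry then equals the mean of the whole vector.

Moving the entries outside $F$ cyclically converges to $\mathsf M_F\mathbf w$, since each cycle multiplies their largest distance from the mean on $F$ by at most $(T-2)/(T-1)$. Inserting intermediate terms cannot reduce a descent. By continuity, it suffices to treat sequences of moves.

Let $D_K(\mathbf w)$ be the largest descent of the mean over $K$ moves. It is a maximum of sums of positive parts of linear functions, so it is convex. It is also invariant under permutations of the entries.

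For $1\le n=a+b\le T$, let $\mathbf w_{a,b}$ have $a$ ones, $b$ zeros, and $T-n$ entries equal to $a/n$. Define

$$c_a=\sum_{j=1}^a\frac1{4j-2},\qquad U(a,b)=c_{\min\{a,b\}}+\Big(\frac an-\frac12\Big)_+.$$

For $a,b\ge1$,

$$U(a,b)\ge U(a-1,b)+\frac b{n(n-1)},\qquad U(a,b)\ge U(a,b-1).\tag{8}$$

The first inequality is an equality if $a>b$, and the second is an equality if $a<b$. The other cases reduce to

$$\frac{y}{(x+y)(x+y-1)}\le\frac1{4x-2}\qquad\text{for integers }y\ge x\ge1.$$

This holds with equality at $y=x$, and the left side decreases in $y$.

We show by induction on $K$ that $D_K(\mathbf w_{a,b})\le U(a,b)$. The cases $K=0$ and $ab=0$ are immediate. Moving an entry equal to $m=a/n$ changes nothing.

Suppose the first move acts on a one. Put $\ell=T-n$ and $\mu=\ell/(T-1)$. The new mean is

$$m'=\frac{Tm-1}{T-1}=\mu m+(1-\mu)\frac{a-1}{n-1},\qquad\text{so}\qquad m-m'=(1-\mu)\frac b{n(n-1)}.$$

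Compare the new vector $\mathbf w'$ with $\mathbf z=\mu\mathbf w_{a,b}+(1-\mu)\mathbf w_{a-1,b}$. They agree on the remaining ones and zeros. On the other $\ell+1$ entries, with the moved entry listed first, they are

$$(m',m,\ldots,m)\qquad\text{and}\qquad\big(m'+\ell(m-m'),\,m',\ldots,m'\big).$$

Hence $\mathbf w'$ is an average of permutations of $\mathbf z$. Convexity, symmetry, the induction hypothesis and (8) give

$$m-m'+D_K(\mathbf w')\le\mu U(a,b)+(1-\mu)\Big[\frac b{n(n-1)}+U(a-1,b)\Big]\le U(a,b).$$

If the first move acts on a zero, the mean rises, and the same argument applies with $\mathbf w_{a,b-1}$. This completes the induction.

Now follow the fixed entry. Its first move sets it to the mean $m$ of the other entries $\tilde{\mathbf w}\in[0,1]^{T-1}$, a descent of at most $1-m$. Its later values form a subsequence of the means. Its total descent is therefore at most $1-m+D_K(\tilde{\mathbf w},m)$ for some $K$.

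This bound is convex in $\tilde{\mathbf w}$, so it is largest at a vertex of the cube. It is thus at most

$$\max_{a+b=T-1}\Big[1-\frac a{T-1}+U(a,b)\Big].$$

For $a\le b$, the bracket equals $1+c_a-a/(T-1)\le\kappa_T$. For $a>b$, it equals $\frac12+c_b\le1+c_b-b/(T-1)\le\kappa_T$. ∎

### Proof of Theorem 1

*Upper bound.* Put $e=E_i-E_j$ and $\delta_t=p_i(t)-p_j(t)$. Each affine space in (4) prescribes $\mathbf 1^\top\mathbf d=e$ and fixes $d(t)$ to $0$ or $\delta_t$ outside a set $F$. We may take $F\ne\emptyset$, since otherwise one equation is redundant. By linearity,

$$\mathbf d^k=e\,\mathbf d_0^k+\sum_\tau\delta_\tau\mathbf d_\tau^k,$$

where each component solves (4) with its own parameter equal to one and all others equal to zero.

For $\mathbf d_0^k$, the initial vectors are probability vectors. Each later projection zeroes the entries outside $F$ and distributes their mass equally over $F$. Hence $\mathbf d_0^k$ is a probability vector, and $e\,\mathbf w^\top\mathbf d_0^k\le e_+$.

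For $\mathbf d_\tau^k$, all vectors have sum zero. A projection $Q$ sets entry $\tau$ to some $b\in\{0,1\}$ if $\tau\notin F$, zeroes the other entries outside $F$, and shifts the entries in $F$ to restore the sum. Therefore

$$\mathbf w^\top Q(\mathbf d)=(\mathsf M_F\mathbf w)^\top\mathbf d+b\,\big[w(\tau)-(\mathsf M_F\mathbf w)(\tau)\big],$$

where the last term vanishes if $\tau\in F$.

Let $\mathcal R$ be the set of vectors reachable from $\mathbf 0$ by such maps. Iterating the identity and applying Lemma 4 gives $\mathbf w^\top\mathbf d\le\kappa_T$ on $\mathcal R$. Replacing $\mathbf w$ by $\mathbf 1-\mathbf w$ gives $|\mathbf w^\top\mathbf d|\le\kappa_T$. The maps are affine, so they preserve the convex hull of $\mathcal R$, which therefore contains every $\mathbf d_\tau^k$. This proves (5).

Adding (5) for the positive and the negative parts of the difference gives (6). Rescaling $\boldsymbol\lambda$ to $[0,1]^T$ gives the payment bound.

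*Equality.* Put $n=T-1$ and $a=\lfloor(T+1)/4\rfloor$. Then $2a\le n$ and $\kappa_T=1+c_a-a/n$. Give both EVs unit rated power and demand $n-a$. EV $i$ is available in all slots, and EV $j$ in the first $n$.

Let $\bar{\mathbf x}$ be zero in slots $2,4,\ldots,2a$ and $T$, and one elsewhere. Put $\mathbf c=4\bar{\mathbf x}-2\cdot\mathbf 1$. Projection onto (1) subtracts a constant and clips each entry to its limits, so the signal $\mathbf c$ sends both EVs to $\bar{\mathbf x}$.

For $f=1,\ldots,2a$, send the signal that equals $0$ for $t\le f$, $c(t)$ for $f<t\le n$, and $2(-1)^{f+1}$ at $T$. EV $j$ stays at $\bar{\mathbf x}$. EV $i$ alternately fills and empties slot $T$, and compensates by shifting its first $f$ entries by $(-1)^f/f$. After step $f$, the difference is

$$d(t)=\sum_{l=t}^f\frac{(-1)^l}{l},\qquad t\le f.$$

These entries are not clipped, because $d(t)$ has sign $(-1)^t$ and magnitude at most $1/t$.

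Finally, send the signal that equals $2$ at $T$ and zero elsewhere. EV $i$ fills slot $T$ and lowers all other entries by $1/n$. These entries remain feasible, since for $t\le2a$ we had $d(t)\ge1/(2a)$ at even $t$ and $d(t)\ge-1+1/(2a)$ at odd $t$.

The positive part of the final difference has mass

$$1+\sum_{l=1}^{2a}\frac{(-1)^l\lfloor l/2\rfloor}{l}-\frac an=1+c_a-\frac an=\kappa_T,$$

while $\|\mathbf p_i-\mathbf p_j\|_1=1$. Take $\mathbf w=\boldsymbol\lambda$ to be the indicator of its support. ∎

### Proof of Lemma 2

We describe schedules and signals by their cumulative sums. The squared Euclidean norm becomes $\sum_t(s(t)-s(t-1))^2$. In this norm, $s\mapsto s-I_Hs$ is the orthogonal projection onto the functions that vanish on $H$.

*Initialization.* The path $\max\{0,\,e_0-pt,\,e_0+E-p(T-t)\}$ is feasible for every EV and uniquely minimizes $\sum_t\sigma_i(t)$. A large multiple of the negative gradient of this linear function sends all EVs to that vertex.

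*Reference paths.* Let $\sigma^H$ equal $A$ on $[L,T-L]$, join it linearly to the two endpoint values, and then lower it to $0$ on $H$. Define $\bar\sigma^v$ in the same way, with plateau $B_1-A$ raised to $B_1$ at the node $v$.

These paths have increments of magnitude at most $p/2+A$, and they lie in $[A,B_1-A]$ away from the modified nodes. Adding a deviation of magnitude at most $A$ therefore respects all rate limits, and all storage limits away from those nodes.

*Pin.* Send the signal $\sigma^H-\sigma_1$ plus $M$ times the sum of the outward normals of the constraints $\sigma(t)\ge0$, $t\in H$. For EV $i$, the projection onto the affine space where these constraints are tight is $\sigma^H+s_i-I_Hs_i$, which is feasible. For large $M$, its multipliers are nonnegative for every $i$. It is therefore the projection onto $\mathcal X_i$.

*Push.* Let $y_i=\sigma_i(v)$, and let $y_i'$ be $y_i+c$ clipped to $[0,B_i]$, where $c$ is chosen so that $y_1'\in\{0,B_1\}$. Let $\sigma'$ be $\sigma^{\{v\}}$ or $\bar\sigma^v$ accordingly, and send

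$$\sigma'-\sigma_1+(y_1+c-y_1')\Psi_v.$$

Projection onto the single constraint $0\le\sigma(v)\le B_i$, with the endpoints fixed, gives

$$\sigma'+s_i+\big[(y_i'-y_1')-(y_i-y_1)\big]\Psi_v.$$

If the new deviations have magnitude at most $A$, this path is feasible and is again the projection onto $\mathcal X_i$. We call this broadcast a push by $c$.

*Monotone deviations.* We use nested oscillations, as in the memory of the Preisach hysteresis model [15]. Suppose all $y_i=0$. Let $z_1=0$ and $0\le z_l-z_{l-1}\le B_l-B_{l-1}$. For $l=N,\ldots,2$, push by $B_{l-1}+z_l-z_{l-1}$ and then by $-B_{l-1}$.

By induction, $y_i=(z_i-z_l)_+$ before round $l$. Indeed, the upward push fills the EVs $i<l$ and brings the others to $B_{l-1}+z_i-z_{l-1}\le B_i$. The downward push then leaves $(z_i-z_{l-1})_+$. These $2N-2$ broadcasts add $z_i\Psi_v$ to $s_i$, and $0\le y_i-y_1\le B_N-B_1$ throughout.

*Source.* Put $c=\Psi_{u-1}(u)\in[\frac12,1)$, and define

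$$z_i^-=\frac{B_i-B_1}{2c},\qquad z_i^+=\frac{B_i-B_1}2+h_i.$$

Both sequences satisfy the condition above. Add $z_i^-\Psi_{u-1}$, pin $\{u\}$, add $z_i^+\Psi_u$, and pin $\{u-1\}$. The net addition is $(z_i^+-cz_i^-)\xi=h_i\xi$. Intermediate additions have magnitude at most $2(B_N-B_1)$, so all deviations stay within $A$. ∎

### A spreading bound

Consider functions on $\{0,\ldots,R\}$ that vanish at both ends. A *sweep* pins the single nodes $R-1,R-2,\ldots,1$ in this order.

**Lemma 5.** Let $R\ge3$, $f_0(0)=0$, and $f_0(j)=1-j/R$ for $j\ge1$. Let $f_k$ be the result of $k$ sweeps. Then $\|f_k\|_\infty\ge\sqrt R/(36\ln R)$ for some $k=O(\ln^2R)$.

*Proof.* The squared increments of $f_0$ sum to at most one, and pins do not increase this sum. Hence $\|f_k\|_\infty\le\sqrt R/2$.

Fix $2\le j\le R-1$, and consider the value at $j-1$ just after node $j$ is pinned in sweep $k+1$. The pins made so far in this sweep add multiples of $t\mapsto t$ on $[0,j]$. The remaining pins add multiples of $t\mapsto R-t$ on $[j-1,R]$. Computing the value in both ways gives

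$$f_{k+1}(j-1)-\frac{R-j+1}{R-j}f_{k+1}(j)=f_k(j-1)-\frac{j-1}jf_k(j).\tag{9}$$

The expression on the left vanishes on $f_0$. Also, $f_k(1)=0$ for $k\ge1$.

Put $z=1-1/\ln R$, $\alpha=z/(1+z)$, and $F=\sum_{k\ge0}(-z)^kf_k$. Summing (9) yields

$$F(1)=1-\frac1R,\qquad F(j-1)=\Big(1-\frac\alpha j+\frac{1-\alpha}{R-j}\Big)F(j).$$

Let $J=\lfloor R/2\rfloor$. Using $1+x\le e^x$ and $\frac12-\frac1{2\ln R}\le\alpha\le\frac12$, we obtain

$$F(J)\ge\frac12\exp\Big(\alpha\sum_{j=2}^J\frac1j-1\Big)\ge\frac{(R/4)^\alpha}{2e}\ge\frac{\sqrt R}{4e^{3/2}}\ge\frac{\sqrt R}{18}.$$

The terms with $k>\lceil\ln R\cdot\ln(18\ln R)\rceil$ contribute at most $\sqrt R/36$ in absolute value. The weights $z^k$ sum to $\ln R$, so one of the earlier terms has $|f_k(J)|\ge\sqrt R/(36\ln R)$. ∎

### Proof of Lemma 3

Let $S=\{t+1,\ldots,u\}$.

*Step 1: Move the response to $t$.* The maximum of $|r|$ is attained at some $\tau\in S$. Appending $\mathrm{Pin}(\{\tau\})$ changes $r(t)$ by $-r(\tau)t/\tau$. With or without this pin, we obtain an amplifier whose response $\tilde r$ satisfies

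$$|\tilde r(t)|\ge\frac t{2u}\|r\|_\infty,\qquad\|\tilde r\|_\infty\le2\|r\|_\infty.\tag{10}$$

*Step 2: Concentrate.* Let $\Phi_t(\tau)=\tau/t$ for $\tau\le t$, and $\Phi_t(\tau)=0$ for $\tau>t$. Then

$$\Psi_t-I_S\Psi_t=\gamma\Phi_t,\qquad\gamma=\frac T{(t+1)(T-t)}\in\Big[\frac1T,1\Big].$$

Begin with $\mathrm{Pin}(S\cup\{t\})$. A *round* runs the amplifier of Step 1, then $\mathrm{Pin}(\{t\})$, then $\mathrm{Pin}(S)$. By (7), it transforms the response as

$$y\Phi_t\ \mapsto\ y\Phi_t+\tilde r\ \mapsto\ y\Phi_t+\tilde r-(y+\tilde r(t))\Psi_t\ \mapsto\ \big[y-\gamma(y+\tilde r(t))\big]\Phi_t.$$

After $m$ rounds starting from $y=0$, the response is $y_m\Phi_t$ with

$$y_m=-\big(1-(1-\gamma)^m\big)\tilde r(t).\tag{11}$$

Take $m=T$, so that $|y_T|\ge|\tilde r(t)|/2$.

*Step 3: Spread.* Apply $\mathrm{Pin}(\{t,u\})$. The response becomes $-y_Tf_0(\cdot-t)$ on $[t,u]$ and zero elsewhere. The pins $\{t,t+j,u\}$ implement the sweeps of Lemma 5.

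Multiplying the three factors gives the claimed gain. The number of broadcasts is at most $T(K+3)+2+O(R\ln^2R)$. ∎

### Proof of Theorem 2

*(a), first bound.* Write $\delta=\delta_{ij}$. In an affine space from (4), the cumulative equations divide the slots into blocks with prescribed sums of magnitude at most $2\delta$. Some individual entries are also prescribed, with magnitude at most $\delta$.

In each block that has a free entry, set all free entries but one to zero. This gives a point of the affine space with $\ell_1$ norm at most $\eta=2T\delta$. Hence $\|Q(\mathbf 0)\|_2\le\eta$.

Since $Q(\mathbf 0)$ is orthogonal to the direction of the affine space, $\|Q(\mathbf y)\|_2^2\le\|\mathbf y\|_2^2+\eta^2$. Thus

$$\|\mathbf d^{k+1}\|_2^2\le\theta\|\mathbf d^k\|_2^2+(1-\theta)\eta^2+\eta^2.$$

By induction, $\|\mathbf d^K\|_2^2\le\eta^2(1+\sum_{l<K}\theta^l)$. The bound follows from $\sum_{l<K}\theta^l\le\min\{K,1+\rho/\beta\}$ and $\|\cdot\|_1\le\sqrt T\|\cdot\|_2$.

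*(a), second bound.* This argument applies to any normals in $\{0,\pm1\}^T$. The form of the Lyapunov function is taken from [7]. We choose its weights by lattice volumes instead of a worst-case angle.

Let $W$ range over the subspaces spanned by normals, including $\{\mathbf 0\}$. Let $\mathrm{vol}(W)$ be the covolume of the lattice $W\cap\mathbb Z^T$. Integrality of Gram determinants and Hadamard's inequality give $1\le\mathrm{vol}(W)\le T^{\dim W/2}$. Define

$$m_W=\frac{\delta\,(4T)^{\dim W/2}}{\mathrm{vol}(W)}\ge\delta,\qquad V(\mathbf d)=\max_W\big[m_W^2+\mathrm{dist}(\mathbf d,W)^2\big].$$

We claim that if $W$ attains the maximum at $\mathbf d$, then every normal $\mathbf a\notin W$ satisfies $|\mathbf a^\top\mathbf d|>\delta$.

Let $\mathbf a_\perp$ be the component of $\mathbf a$ orthogonal to $W$, and let $W'=W+\mathbb R\mathbf a$. The lattice $(W\cap\mathbb Z^T)+\mathbb Z\mathbf a$ is contained in $W'\cap\mathbb Z^T$, so $\mathrm{vol}(W')\le\mathrm{vol}(W)\|\mathbf a_\perp\|_2$. Hence $m_{W'}\|\mathbf a_\perp\|_2\ge2\sqrt T\,m_W$. Comparing the terms for $W$ and $W'$ gives

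$$(\mathbf a_\perp^\top\mathbf d)^2\ge\|\mathbf a_\perp\|_2^2\,(m_{W'}^2-m_W^2)\ge3Tm_W^2.$$

Comparing the terms for $W$ and $\{\mathbf 0\}$ gives $\|\Pi_W\mathbf d\|_2\le m_W$. Therefore $|\mathbf a^\top\mathbf d|\ge(\sqrt3-1)\sqrt T\,m_W>\delta$, as claimed.

Now let $\mathbf d=Q(\mathbf y)$, and let $W$ attain the maximum at $\mathbf d$. Each normal defining $Q$ has $|\mathbf a^\top\mathbf d|\le\delta$, so it lies in $W$. Hence $\mathbf d-\mathbf y\in W$ and $V(\mathbf d)\le V(\mathbf y)$. Since $V$ is convex, all vectors in (4) satisfy

$$\|\mathbf d\|_2^2\le V(\mathbf d)\le V(\mathbf 0)\le\delta^2(4T)^T.\tag{12}$$

*(b).* Take $N=2$, $B_1=1$, $B_2=1+\delta$, $p=2$, $e_0=1/2$, $E=0$, and $A=1/3$. Then $L=1$. Choose $u=T-1$ and $h_2=\delta/4$. Any fixed amplifier meets the amplitude condition of Lemma 2 when $\delta$ is small. Since a deviation vanishes at both ends, an amplifier with response $r$ gives amplification at least $\|r\|_\infty/2$.

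Put $q=\lceil T/\ln T\rceil$. Start with the basic amplifier on the $q$ nodes ending at $u$, for which $\|\xi\|_\infty\ge1/2$. Lemma 3 can be applied $T-2q$ times with $t\ge q$ and $R\ge q$. Each application gains at least

$$G=\frac{\sqrt T}{144\ln^{5/2}T}.$$

For large $T$, $n$ applications use $O(T^n\ln^2T)\le T^{n+1}$ broadcasts, including initialization. They give amplification at least $G^n/4$.

Choose $n=\min\{T-2q,\lfloor\log_TK\rfloor-1\}$, and fill the unused iterations with zero signals. With $\bar K=\min\{K,T^T\}$, we have $n\ge(1-2q/T)\log_T\bar K-2$. Since $1\le G\le\sqrt T$,

$$G^n\ge T^{-1}\bar K^{\,(1-2q/T)\log_TG}.$$

The exponent is $\frac12-O(\ln\ln T/\ln T)$.

*(c).* Use the same pair of EVs. Take the basic amplifier on $\{T-2,T-1\}$ and append $\mathrm{Pin}(\{u\})$. Its response has $|r(1)|=\xi(u)/u\ge1/(2T)$.

Given an amplifier on $\{t+1,\ldots,u\}$ with response $r$, perform Step 2 of Lemma 3 with $\tilde r=r$ and argument $-\mathbf h$. Then run the old amplifier once with argument $\mathbf h$. By (7) and (11), the response is

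$$r+\big(1-(1-\gamma)^m\big)r(t)\Phi_t.$$

Since $r$ is linear on $[0,t]$, this tends to $2r$ there as $m\to\infty$. Doing so for $t=T-3,\ldots,1$ multiplies $|r(1)|$ by a factor arbitrarily close to $2^{T-3}$. Hence $\Lambda(T)\ge2^{T-3}/(4T)$. ∎

### Proof of Theorem 3

Take $u=\lfloor3T/4\rfloor$. Start with the basic amplifier on $q$ nodes and apply Lemma 3 until its interval is $\{\lfloor T/2\rfloor+1,\ldots,u\}$. Let $M$ be the largest supremum norm of the response of any initial segment of this amplifier. For large $T$,

$$M\ge T^{-1}G^{\,T/4-q-1}=T^{(1/8-o(1))T}\ge2T^{T/9}.$$

Truncate the amplifier where $M$ is attained. For each target node $t\in[T/4,T/2]$, prepend $\mathrm{Pin}(\{t+1,\ldots,u\})$ and apply (10). This gives an amplifier on $\{t+1,\ldots,u\}$ whose response $r_t$ has $|r_t(t)|\ge M/6$. All its intermediate responses are bounded by $2M$.

Put $\eta=A/60$ and $s_1^*=0$. Extend each $s_i^*$ linearly from zero to the first target node, and by zero after the last. Telescoping gives

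$$s_i^*=\sum_ta_{i,t}\Phi_t,\qquad a_{i,t}=s_i^*(t)-\frac t{t+1}s_i^*(t+1),$$

where the sum runs over the target nodes and $|a_{i,t}|\le2\eta$. The partial sum through $t$ equals $s_i^*(\tau)-\tau s_i^*(t+1)/(t+1)$ for $\tau\le t$ and vanishes afterwards. It is therefore bounded by $2\eta$.

Process the target nodes in increasing order. When node $t$ is reached, the current deviations vanish on $[t,T]$, so pins in $\{t,\ldots,u\}$ leave them unchanged. Run $T$ rounds of Step 2 of Lemma 3 with

$$h_i=-\frac{a_{i,t}}{\big(1-(1-\gamma)^T\big)\,r_t(t)}.$$

By (11), this adds exactly $a_{i,t}\Phi_t$ to $s_i$.

It remains to check the conditions of Lemma 2. We have $h_1=0$ and $|h_ir_t(t)|\le4\eta$. Hence

$$|h_i|\le\frac{24\eta}M\le\frac A5\,T^{-T/9}\le\frac\delta4.$$

Between operations, each deviation is a sum of at most three terms:

- a convex combination of two consecutive partial sums, bounded by $2\eta$;
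- $h_i$ times an intermediate response, bounded by $48\eta$;
- the tent subtracted by $\mathrm{Pin}(\{t\})$, bounded by $4\eta$.

Finally, $54\eta+2(B_N-B_1)\le A$, and all nodes used lie in $[T/4,3T/4]\subseteq[L,T-L]$. ∎

### Proof of Corollary 1

*Upper bound.* The sequence $\mathbf x^k-\boldsymbol\psi^k$ is obtained by projecting successively onto $\mathcal X-\boldsymbol\psi^k$. For two inputs at distance $\epsilon$, the right-hand sides of these polyhedra differ by at most $\sqrt T\epsilon$. Lemma 1 and (12) give $\mathrm{Lip}(\mathcal X)\le1+\sqrt T(4T)^{T/2}$.

*Lower bound.* Use the construction in Theorem 2(b) with small $\delta$. After every step other than an upward push, the schedule of EV 2 lies in $\mathcal X_1\subseteq\mathcal X_2$. That step is therefore also a projection onto $\mathcal X_1$.

After an upward push at $v$, the schedule of EV 2 is the projection onto $\{\sigma(v)\le B_1+\delta\}$, with the endpoints fixed. It lies in the translate of $\mathcal X_1$ by the increments of $\delta\Psi_v$, and this translate is contained in that half-space. The step is therefore also a projection onto the translate.

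Thus EV 2 projects onto $\mathcal X_1+\mathbf w^k$, where $\|\mathbf w^k\|_2\le\sqrt2\,\delta$ and $\mathbf w^k=\mathbf 0$ at the start and at the end. Start counting after the initializing broadcast, and let $\boldsymbol\psi$ be the cumulative signal. Then $\mathbf x_1^k$ and $\mathbf x_2^k-\mathbf w^k$ are the outputs on $\mathcal X_1$ for the inputs $\boldsymbol\psi$ and $\boldsymbol\psi-\mathbf w$. With $K=T^T$,

$$\mathrm{Lip}(\mathcal X_1)\ge\frac{\|\mathbf x_2^K-\mathbf x_1^K\|_1}{\sqrt{2T}\,\delta}\ge T^{(1/2-o(1))T}.\qquad∎$$
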